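# Implicit Iteration Scheme with Residual-Driven Perturbation: An Exact Integral Test for Strong Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** Ceng, Schaible and Yao (J. Optim. Theory Appl. 139:403–418, 2008) proved weak convergence of an implicit scheme with a summable perturbation to a common solution of an equilibrium problem and finitely many fixed point problems. We determine how small the perturbation can be, as a function of the observed residual, if it is to force strong convergence in an infinite-dimensional Hilbert space. We keep their conditions on the other parameters and assume that a common solution exists. Let $\varphi$ and $\theta$ be nonnegative convex functions vanishing only at zero. A normalized perturbation driven by $\varphi(\text{residual})$ gives strong convergence for all problems whose mappings separately obey an error bound with modulus $\theta$ if and only if $\int_0^1\theta(t)/\varphi(\theta(t))\,dt<\infty$. When the integral diverges, a single example defeats all admissible parameter sequences. For projections and $\varphi(s)=s^2\log^a(1/s)$ near zero, the condition is $a>1$.

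**Keywords** Implicit iteration scheme · Perturbed mapping · Equilibrium problem · Error bound · Strong convergence · Hundal's example

## 1 Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\Phi:C\times C\to\mathbb R$ satisfies the following conditions for all $x,y,z\in C$:

- (A1) $\Phi(x,x)=0$;
- (A2) $\Phi(x,y)+\Phi(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$;
- (A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

Write $EP(\Phi)=\{x\in C:\Phi(x,y)\ge0\ \forall y\in C\}$. For $r>0$ and $x\in H$, the resolvent $S_rx$ is the point $u\in C$ such that
$$\Phi(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0,\qquad\forall y\in C.$$
Given nonexpansive mappings $T_1,\dots,T_N:H\to H$, the *problem* is to find a point of
$$Z=EP(\Phi)\cap\operatorname{Fix}(T_1)\cap\dots\cap\operatorname{Fix}(T_N).$$
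We always assume that $Z\ne\emptyset$.

Let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone. Building on Xu and Ori [1] and Zeng and Yao [2], Ceng, Schaible and Yao [3] studied the scheme
$$u_{n-1}=S_{r_n}x_{n-1},\qquad x_n=\alpha_nu_{n-1}+(1-\alpha_n)\big[T_nx_n-\lambda_n\mu F(T_nx_n)\big],\qquad n\ge1,\tag{1}$$
where $x_0\in H$ and the $T_n$ repeat with period $N$. The conditions
$$0<\alpha\le\alpha_n\le\beta<1,\qquad\inf_n r_n>0,\qquad0<\mu<2\eta/\kappa^2,\qquad0\le\lambda_n<1\tag{2}$$
are in force throughout. We say that (1) converges strongly (weakly) if $\{x_n\}$ and $\{u_n\}$ converge strongly (weakly) to the same point of $Z$.

**Theorem 1.1** [3, Theorems 2.1 and 2.2] *If $\sum\lambda_n<\infty$ and $\|x_n-x_{n-1}\|\to0$, then (1) converges weakly. If moreover one $T_i$ is semicompact, then (1) converges strongly.*

For summable $\{\lambda_n\}$, the same paper characterizes strong convergence by $\operatorname{dist}(x_n,Z)\to0$, a condition involving the unknown set $Z$. The basic obstruction to strong convergence of such methods is due to Hundal.

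**Theorem 1.2** [4] *There are a closed convex cone and a hyperplane through the origin of $\ell^2$ for which some sequence of alternating projections converges weakly but not strongly.*

Apart from compactness, there are two standard remedies. One is to assume regularity of the *intersection* of the fixed point sets [5, 6]. The other is to prescribe $\lambda_n\to0$ with $\sum\lambda_n=\infty$, as in the hybrid steepest descent method [7, 8]. The second remedy slows down even trivial problems. For $C=H=\mathbb R$, $\Phi=0$, $T_n=0$, $Fx=x-1$, $\mu=1$ and $x_0\ge0$, the error in (1) is at least $(1-\beta)\lambda_n$.

He, Xu, Dong and Mei showed that an adaptive perturbation can give strong convergence even when it turns out to be summable.

**Theorem 1.3** [9, Theorem 3.1] *Let $T:H\to H$ be nonexpansive with a fixed point, and let*
$$y_n=\gamma_ny_0+(1-\gamma_n)Ty_{n-1},\qquad\frac1{\gamma_n}=2+\frac{2\langle y_{n-1}-Ty_{n-1},\,y_0-y_{n-1}\rangle}{\|y_{n-1}-Ty_{n-1}\|^2}.$$
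*Then $\{y_n\}$ either reaches a fixed point of $T$ or converges strongly to one.*

In that method $\gamma_n$ dominates a constant multiple of $\|y_n-Ty_n\|$. Hence either $\sum\gamma_n=\infty$, or the trajectory has finite length. We borrow this division into two cases and ask how far *below* the residual the perturbation in (1) may be taken.

**Definition 1.1** A *gauge* is a convex function $[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. For a gauge $\theta$, a mapping $U$ is *$\theta$-regular* if for each bounded $B\subset H$ there is $c>0$ with
$$\theta\big(c\operatorname{dist}(x,\operatorname{Fix}(U))\big)\le\|x-Ux\|,\qquad\forall x\in B.$$
The problem is $\theta$-regular if each member of $\mathcal U=\{S_1,T_1,\dots,T_N\}$ is $\theta$-regular.

This assumes nothing about how the fixed point sets meet. For instance, if $\Phi=0$ and the $T_i$ are metric projections, the problem is $\theta$-regular with $\theta(t)=t$. Hölder error bounds correspond to $\theta(t)=t^{1/\gamma}$ with $0<\gamma\le1$.

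Define the residual of (1) by
$$R_n=\|x_n-T_nx_n\|+\|x_n-u_n\|,\qquad n\ge1.$$
It is available before $x_{n+1}$ is computed. For a gauge $\varphi$, consider the rule
$$\lambda_1=0,\qquad\lambda_{n+1}=\frac{\varphi(R_n)}{1+\varphi(R_1)+\dots+\varphi(R_n)},\tag{3}$$
and put
$$\omega(t)=\frac{\varphi(\theta(t))}{\theta(t)},\qquad\mathcal I(\varphi,\theta)=\int_0^1\frac{dt}{\omega(t)}.$$

We prove that, in infinite dimensions, (3) gives strong convergence for all $\theta$-regular problems exactly when $\mathcal I(\varphi,\theta)<\infty$. The same test decides whether, for these problems, $\sum\varphi(R_n)<\infty$ can replace semicompactness in Theorem 1.1. The lower bound, Theorem 3.1, applies to every rule with $\lambda_{n+1}=O(\varphi(R_n))$.

Thus, for arbitrary nonexpansive mappings, no gauge with $\varphi(s)=o(s)$ works. For projections, $s^2\log^{1+\varepsilon}(1/s)$ works and $s^2\log(1/s)$ does not. We also show that (3) with $\varphi(s)=o(s)$ retains geometric convergence under a joint linear error bound.

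Our example follows Hundal's design of a cone generated by a curve descending to a hyperplane. The use of a Gaussian curve and a convexity argument to compute projections onto such a cone is due to Bauschke and Tung [10], who treat exact alternating projections and log-concave heights. A related projection formula for Hundal's original cone appears in [11]. To match arbitrary gauges and parameters, we allow heights that are not log-concave and arbitrary partial steps toward the hyperplane.

We shall use the following known facts.

**Lemma 1.1** [12] *The resolvent $S_r$ is well defined on $H$, single-valued and firmly nonexpansive, and $\operatorname{Fix}(S_r)=EP(\Phi)$.*

If $u=S_rx$, the definition gives $u=S_1(u+(x-u)/r)$. Therefore
$$\|x-S_1x\|\le(2+1/r)\|x-S_rx\|.\tag{4}$$

**Lemma 1.2** [7, 8] *For $0\le\lambda\le1$, the mapping $I-\lambda\mu F$ is $(1-\lambda\tau)$-Lipschitzian, where $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}\in(0,1]$.*

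In particular, the implicit equation in (1) has a unique solution.

**Lemma 1.3** [13] *If $U:H\to H$ is nonexpansive, then $\operatorname{Fix}(U)$ is closed and convex. If $y_n\rightharpoonup y$ and $y_n-Uy_n\to0$, then $Uy=y$.*

Finally, every gauge $\varphi$ is continuous and strictly increasing, and $\varphi(s)/s$ is nondecreasing. Hence $\varphi(cs)\le c\varphi(s)$ for $0\le c\le1$, and $\omega$ is positive, continuous and nondecreasing.

## 2 Convergence Theorems

The letter $K$ denotes positive constants that may change from line to line. They may depend on the problem and the trajectory, but not on the running indices. Put
$$t_n=\frac{1-\alpha_n}{\alpha_n}\in[1-\beta,1/\alpha],\qquad p_n=t_n\lambda_n\mu F(T_nx_n).$$
The implicit equation then reads
$$u_{n-1}-x_n=t_n(x_n-T_nx_n)+p_n.\tag{5}$$
We also set $c_0=(1-\beta)/2$ and
$$Q_m=\max\{R_k,\lambda_k:m\le k\le m+N\},\qquad\delta(y)=\max_{U\in\mathcal U}\operatorname{dist}(y,\operatorname{Fix}(U)).$$

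**Lemma 2.1** *The sequences in (1) are bounded, $\|p_n\|\le K\lambda_n$, and the following hold.*

(i) *For $q\in Z$ and $n\ge1$,*
$$\|u_n-q\|^2\le\|u_{n-1}-q\|^2-c_0R_n^2-2\langle p_n,x_n-q\rangle.$$

(ii) *For $1\le m\le k\le m+N$ and $U\in\mathcal U$, each of $\|u_{m-1}-x_m\|$, $\|x_k-x_m\|$ and $\|x_m-Ux_m\|$ is at most $KQ_m$.*

(iii) *For $1\le m<n$,*
$$\|x_n-x_m\|\le K\Big(\delta(x_m)\sum_{k=m}^{n-1}Q_k\Big)^{1/2}+K\sum_{k=m+1}^n\lambda_k.$$

*Proof* For $q\in Z$, Lemma 1.2 gives
$$\|x_n-q\|\le\alpha_n\|x_{n-1}-q\|+(1-\alpha_n)\big[(1-\lambda_n\tau)\|x_n-q\|+\lambda_n\mu\|Fq\|\big].$$
Hence $\|x_n-q\|\le\max\{\|x_{n-1}-q\|,\mu\|Fq\|/\tau\}$. This proves boundedness and the bound on $p_n$.

(i) Nonexpansiveness gives $2\langle x_n-T_nx_n,x_n-q\rangle\ge\|x_n-T_nx_n\|^2$. So, by (5),
$$\|u_{n-1}-q\|^2\ge\|x_n-q\|^2+t_n\|x_n-T_nx_n\|^2+2\langle p_n,x_n-q\rangle.$$
Combine this with $\|x_n-q\|^2\ge\|u_n-q\|^2+\|x_n-u_n\|^2$, which follows from Lemma 1.1.

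(ii) By (5), $\|x_k-u_{k-1}\|\le K(R_k+\lambda_k)$. Since $\|u_k-x_k\|\le R_k$, the first two bounds follow. Every $T_i$ equals some $T_k$ with $m\le k\le m+N$, and $\|x_m-T_kx_m\|\le2\|x_k-x_m\|+R_k$. For $U=S_1$, use (4).

(iii) Fix $y\in H$ and $k\ge2$. We have
$$\langle x_{k-1}-u_{k-1},u_{k-1}-y'\rangle\ge0,\qquad\langle x_k-T_kx_k,x_k-y''\rangle\ge0$$
for all $y'\in EP(\Phi)$ and $y''\in\operatorname{Fix}(T_k)$. Choose both points within distance $\delta(y)$ of $y$. Expanding squares and using (5), we get
$$\begin{aligned}\|u_{k-1}-y\|^2&\le\|x_{k-1}-y\|^2+2\delta(y)R_{k-1},\\ \|x_k-y\|^2&\le\|u_{k-1}-p_k-y\|^2+2t_k\delta(y)R_k.\end{aligned}\tag{6}$$
For $A,B,P\ge0$ we have $((\sqrt A+P)^2+B)^{1/2}\le\sqrt{A+B}+P$. Taking $y=x_m$ in (6), induction therefore yields
$$\|x_n-x_m\|\le\Big(2\delta(x_m)\sum_{k=m+1}^n(R_{k-1}+t_kR_k)\Big)^{1/2}+\sum_{k=m+1}^n\|p_k\|.$$
Since $R_{k-1},R_k\le Q_{k-1}$, this proves (iii). □

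If $\sum\lambda_n<\infty$, part (i) gives $\sum R_n^2<\infty$. By (ii), the hypothesis $\|x_n-x_{n-1}\|\to0$ in Theorem 1.1 is then automatic. Faster decay of the residuals can replace semicompactness.

**Theorem 2.1** *Let the problem be $\theta$-regular and let $\mathcal I(\varphi,\theta)<\infty$. If $\sum\lambda_n<\infty$ and $\sum\varphi(R_n)<\infty$, then (1) converges strongly.*

*Proof* Since $\varphi(\lambda_k)\le\varphi(1)\lambda_k$, we have $\sum\varphi(Q_m)<\infty$, and so $Q_m\to0$. By Lemma 2.1(ii), regularity and convexity of $\theta$, there is $c>0$ such that
$$\theta(c\,\delta(x_m))\le Q_m,\qquad\forall m\ge1.\tag{7}$$
In particular, $\delta(x_m)\to0$.

Choose $m_0\ge1$ with $c\,\delta(x_{m_0})\le1$. Let $m_{j+1}$ be the least $m>m_j$ with $c\,\delta(x_m)\le2^{-j-1}$. For $m_j<k<m_{j+1}$, (7) gives $Q_k\ge\theta(2^{-j-1})$, and hence
$$Q_k\le\varphi(Q_k)/\omega(2^{-j-1}).$$
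Put $A_j=\sum_{m_j<k<m_{j+1}}\varphi(Q_k)$. Bounding $Q_{m_j}$ by a constant in Lemma 2.1(iii), we obtain
$$\|x_{m_{j+1}}-x_{m_j}\|\le K2^{-j/2}+K\Big(\frac{2^{-j}A_j}{\omega(2^{-j-1})}\Big)^{1/2}+K\sum_{m_j<k\le m_{j+1}}\lambda_k.$$
Here $\sum A_j<\infty$, and
$$\sum_j\frac{2^{-j}}{\omega(2^{-j-1})}\le4\sum_j\int_{2^{-j-2}}^{2^{-j-1}}\frac{dt}{\omega(t)}<\infty.$$
By the Cauchy–Schwarz inequality, $\sum_j\|x_{m_{j+1}}-x_{m_j}\|<\infty$. Thus $x_{m_j}\to z$ for some $z$ with $\delta(z)=0$, that is, $z\in Z$.

For $n\ge m_j$, Lemma 2.1(i) gives
$$\|u_n-z\|^2\le\|u_{m_j}-z\|^2+K\sum_{k>m_j}\lambda_k.$$
Since $x_n-u_n\to0$, both sequences converge to $z$. □

The next lemma is the usual hybrid steepest descent conclusion (compare [7, 8, 14]). We include a proof for the scheme (1).

**Lemma 2.2** *If $\lambda_n\to0$ and $\sum\lambda_n=\infty$, then (1) converges strongly.*

*Proof* Let $q$ be the fixed point of the contraction $P_Z(I-\mu F)$, where $P_Z$ is the metric projection. Then $\langle Fq,z-q\rangle\ge0$ for all $z\in Z$. Put $D_n=\|u_n-q\|^2$, fix $\varepsilon>0$, and let $b=(1-\beta)\mu\eta\varepsilon$. We claim that, for all large $n$,
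$$D_n\ge\varepsilon\quad\Longrightarrow\quad D_{n+N+1}\le D_n-b\sum_{k=n+1}^{n+N+1}\lambda_k.\tag{8}$$

Suppose that (8) fails for infinitely many $n$. Along these indices, Lemma 2.1(i) gives
$$c_0\sum_{k=n+1}^{n+N+1}R_k^2\le(b+K)\sum_{k=n+1}^{n+N+1}\lambda_k\to0,$$
so $Q_{n+1}\to0$. By Lemmas 2.1(ii) and 1.3, we may pass to a subsequence along which $u_n\rightharpoonup z\in Z$. For $n<k\le n+N+1$, both $x_k-u_n$ and $T_kx_k-u_n$ tend to zero. Thus
$$\langle F(T_kx_k),x_k-q\rangle=\langle Fu_n,u_n-q\rangle+o(1)\ge\eta\varepsilon+\langle Fq,z-q\rangle+o(1).$$
Eventually $2\langle p_k,x_k-q\rangle\ge b\lambda_k$ for all these $k$. Lemma 2.1(i) then gives the conclusion of (8), a contradiction.

Since $\sum\lambda_n=\infty$, (8) shows that $D_n<\varepsilon$ for infinitely many multiples $n$ of $N+1$. Also $D_{n+1}\le D_n+K\lambda_{n+1}$, so $D_{n+N+1}\le\max\{D_n,2\varepsilon\}$ for large $n$. Hence $\limsup D_n\le2\varepsilon$. Therefore $u_n\to q$. Lemma 2.1(i) now gives $R_n\to0$, so $x_n\to q$ as well. □

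**Theorem 2.2** *The scheme (1) with the rule (3) converges strongly in each of the following cases:*

(a) *the problem is $\theta$-regular and $\mathcal I(\varphi,\theta)<\infty$;*

(b) *$\inf_{s>0}\varphi(s)/s>0$.*

*Proof* Suppose first that $\sum\varphi(R_n)=\infty$. The residuals are bounded, so $\lambda_n\to0$. Moreover,
$$\prod_{k=1}^n(1-\lambda_{k+1})=\Big(1+\sum_{k=1}^n\varphi(R_k)\Big)^{-1}\to0.$$
Thus $\sum\lambda_n=\infty$, and Lemma 2.2 applies.

Suppose next that $\sum\varphi(R_n)<\infty$. Then $\sum\lambda_n<\infty$, and in case (a) Theorem 2.1 applies. In case (b) we have $\sum Q_n<\infty$. By Lemma 2.1(ii), $\{x_n\}$ is a Cauchy sequence, its limit lies in $Z$, and $\{u_n\}$ has the same limit. □

**Theorem 2.3** *Let $\varphi(s)=o(s)$ as $s\downarrow0$. Suppose that on each bounded set, $\operatorname{dist}(x,Z)$ is at most a constant multiple of $\max_{U\in\mathcal U}\|x-Ux\|$. Then (1) with the rule (3) converges strongly at a geometric rate.*

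*Proof* Whether or not $\sum\varphi(R_n)$ converges, (3) gives $\lambda_{k+1}\le\varepsilon_kR_k$ with $\varepsilon_k\to0$. For $q\in Z$ we have $R_k\le3\|x_k-q\|$. Thus (6) yields, uniformly in $q\in Z$,
$$\|x_{k+1}-q\|\le\|u_k-q\|+\|p_{k+1}\|\le(1+K\varepsilon_k)\|x_k-q\|.\tag{9}$$

Put $E_n=\operatorname{dist}(x_n,Z)$, $n'=n+N+2$ and $Y_n=\sum_{n<k<n'}R_k^2$. Take $q=P_Zx_n$. By (9), for $n<k\le n'$ we have $\|x_k-q\|\le KE_n$ and $\lambda_k\le o(1)E_n$. Summing Lemma 2.1(i) over $n<k<n'$ and using the first inequality of (9), we get
$$E_{n'}^2\le(1+o(1))E_n^2-c_0Y_n.$$
On the other hand, (9), the error bound and Lemma 2.1(ii) give
$$E_{n'}^2\le KE_{n+1}^2\le KQ_{n+1}^2\le KY_n+o(1)E_n^2.$$
Hence $(1+c)E_{n'}^2\le(1+o(1))E_n^2$ for some $c>0$, and $E_n$ decays geometrically. Since $\|x_{n+1}-x_n\|+\|u_n-x_n\|\le KE_n$, the result follows. □

## 3 Nonconvergence Theorem

In this section $H$ is infinite-dimensional. Choose a unit vector $\nu$ and identify a closed subspace of $\nu^\perp$ with $L^2(\mathbb R)$. For $s\ge0$, let $g(s)$ be the function $\xi\mapsto(2/\pi)^{1/4}e^{-(\xi-s)^2}$. Then
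$$\langle g(s),g(t)\rangle=e^{-(s-t)^2/2},\qquad g(s)\rightharpoonup0\quad(s\to\infty).$$

A *profile* is a $C^1$ function $L:[0,\infty)\to(0,\infty)$ such that, with $\sigma(v)=\int_0^vL$,
$$L'\ge-\tfrac34L,\qquad(1+\sigma)L\le\tfrac18,\qquad\int_0^\infty L=\infty,\qquad\int_0^\infty L^2<\infty.$$
Given a profile, define $h$ and $\ell$ on $[0,\infty)$ by
$$h(\sigma(v))=L(0)e^{-v},\qquad\ell(\sigma(v))=L(v).$$
Since $L(v)\ge L(0)e^{-3v/4}$, these functions satisfy
$$h'=-h/\ell,\qquad\ell'\ge-\tfrac34,\qquad0<h\le\ell,\qquad(1+s)\ell(s)\le\tfrac18.\tag{10}$$
Let $C$ be the closed convex cone generated by the curve $\Gamma(s)=g(s)+h(s)\nu$, $s\ge0$.

**Lemma 3.1** *Let $s\ge0$ and $0\le b\le h(s)$. There are $d\ge0$ and $c\in(0,1]$ such that*
$$P_C(g(s)+b\nu)=c\,\Gamma(s+d).$$
*Moreover, with $\bar h=h(s+d)$ and $\bar\ell=\ell(s+d)$,*
$$b\le\bar h,\qquad d\le\bar\ell,\qquad1-c\le2d\bar\ell,\qquad h(s)-b\le3d\bar\ell/\bar h.\tag{11}$$

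*Proof* For a variable $d\ge0$, put
$$c=e^{-d^2/2}(1-d\bar\ell),\qquad k=e^{-d^2/2}\,d\bar\ell/\bar h.$$
By (10), $0<c\le1$. The continuous function $d\mapsto c\bar h-k$ equals $h(s)$ at $d=0$. It is negative whenever $d\ge\bar\ell$, in particular at $d=1$. Hence we can choose $d$ with $c\bar h-k=b$.

For this choice, $d\le\bar\ell$, $b\le\bar h$, and $1-c\le d^2/2+d\bar\ell\le2d\bar\ell$. Since $|h'|\le1$,
$$h(s)-b=(h(s)-\bar h)+(1-c)\bar h+k\le2d+d\bar\ell/\bar h\le3d\bar\ell/\bar h.$$
This proves (11).

To identify the projection, put
$$z=g(s)+b\nu-c\,\Gamma(s+d)=g(s)-c\,g(s+d)-k\nu.$$
For $t\ge0$, let $M(t)=h(t)e^{(t-s)^2/2}$ and
$$\Psi(t)=e^{(t-s)^2/2}\langle z,\Gamma(t)\rangle=1-c\,e^{d(t-s)-d^2/2}-kM(t).$$
By (10),
$$\frac{M''(t)}{M(t)}=\Big(\frac1{\ell(t)}-t+s\Big)^2+1+\frac{\ell'(t)}{\ell(t)^2}\ge\frac{(7/8)^2-3/4}{\ell(t)^2}>0.$$
Thus $\Psi$ is concave. Furthermore,
$$\Psi(s+d)=1-(1-d\bar\ell)-d\bar\ell=0,\qquad\Psi'(s+d)=-d(1-d\bar\ell)-d\bar\ell\,(d-1/\bar\ell)=0.$$
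Hence $\Psi\le0$ on $[0,\infty)$. So $\langle z,y\rangle\le0$ for all $y\in C$, with equality at $y=c\,\Gamma(s+d)$. This characterizes the projection. □

The next lemma produces a curve of infinite length along which the sum of the $\varphi(R_n)$ will be finite.

**Lemma 3.2** *If $\mathcal I(\varphi,\theta)=\infty$ and $0<\varepsilon\le1/80$, there is a profile with $L(0)=\varepsilon$ and*
$$\int_0^\infty L(v)^2e^v\omega(e^{-v})\,dv<\infty.\tag{12}$$

*Proof* Let $w(v)=\min\{1,e^{-v}/\omega(e^{-v})\}$. Then $e^vw(v)$ is nondecreasing. We claim that $\int_0^\infty w=\infty$. If $w(v)<1$ for all large $v$, this follows from the substitution $t=e^{-v}$. Otherwise $w(v)=1$ for arbitrarily large $v$, and each such $v$ gives $\int_v^{v+1}w\ge1/e$.

Put $W(v)=1+\int_0^vw$ and $f=w/W$, and define
$$L(v)=\varepsilon\Big(e^{-3v/4}+\int_0^ve^{-3(v-y)/4}f(y)\,dy\Big).$$
Then $L'=\varepsilon f-\frac34L\ge-\frac34L$, and integration gives
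$$\tfrac34\sigma(v)=\varepsilon(1+\log W(v))-L(v).\tag{13}$$
Since $w\le1\le W$, we have $W(v)\le(1+v-y)W(y)$ for $y\le v$. Therefore
$$L(v)W(v)\le\varepsilon\Big((1+v)e^{-3v/4}+\int_0^\infty(1+y)e^{-3y/4}dy\Big)\le5\varepsilon.$$
By (13), $\sigma(v)\to\infty$ and $1+\sigma\le2W$. So $(1+\sigma)L\le10\varepsilon\le1/8$.

Finally, $w(v)\ge e^{y-v}w(y)$ for $y\le v$, and thus
$$\frac{L(v)}{\sqrt{w(v)}}\le\varepsilon\Big(\frac{e^{-v/4}}{\sqrt{w(0)}}+\int_0^ve^{-(v-y)/4}\frac{f(y)}{\sqrt{w(y)}}\,dy\Big).$$
We have $\int_0^\infty f^2/w=\int_0^\infty W'/W^2=1$, so Young's convolution inequality gives $\int_0^\infty L^2/w<\infty$. As $1/w(v)=\max\{1,e^v\omega(e^{-v})\}$, both $\int_0^\infty L^2<\infty$ and (12) follow. □

**Theorem 3.1** *Let $H$ be infinite-dimensional, $\mathcal I(\varphi,\theta)=\infty$ and $0<\alpha\le\beta<1$. Take $F=I$ and $\mu=1/2$. There are a point $x_0$ and a $\theta$-regular problem, with $N=1$, $\Phi=0$ and $C$ a cone, such that for all sequences $\{\alpha_n\}$, $\{r_n\}$, $\{\lambda_n\}$ satisfying (2):*

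(a) *$\sum\varphi(R_n)<\infty$;*

(b) *if $\sum\lambda_n<\infty$, then (1) converges weakly to $0$, but $\lim\|x_n\|>0$.*

*In particular, strong convergence fails for every choice of perturbations, adaptive or not, with $\lambda_{n+1}=O(\varphi(R_n))$. If $\theta(t)=t$, then $T_1$ is the projection onto a hyperplane.*

*Proof* Take any profile satisfying (12) with $L(0)=\alpha/80$; one exists by Lemma 3.2. Let $C$ be its cone, $\Phi=0$ and $x_0=\Gamma(0)$. Then $S_r=P_C$, which is $\theta$-regular for every gauge.

Let $\vartheta$ be the odd function given for $t\ge0$ by $\vartheta(t)=\int_0^t\min\{1,\theta'_+\}$, where $\theta'_+$ is the right derivative. Define
$$T_1x=x-\vartheta(\langle x,\nu\rangle)\nu.$$
Since $\vartheta$ is strictly increasing and $1$-Lipschitzian, $T_1$ is nonexpansive with fixed point set $\nu^\perp$. On any interval $[0,B]$ we have
$$\theta(ct)\le c\,\theta(t)\le\vartheta(t)\le\theta(t),\qquad c=\min\{1,1/\theta'_+(B)\}.$$
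So the problem is $\theta$-regular, and $0\in Z$. If $\theta(t)=t$, then $T_1=P_{\nu^\perp}$.

*Step 1: the trajectory.* We show by induction that
$$u_n=\rho_n\Gamma(s_n),\qquad0<\rho_n\le1,$$
starting from $\rho_0=1$ and $s_0=0$. Put
$$\zeta_n=(1-\alpha_n)(1-\lambda_n/2),\qquad a_n=\frac{\alpha_n}{1-\zeta_n},\qquad\xi_n=\langle x_n,\nu\rangle.$$
Then
$$\frac{1-\beta}2\le\zeta_n\le1-\alpha,\qquad0<a_n\le1,\qquad1-a_n\le\frac{\lambda_n}{2\alpha}.\tag{14}$$
The implicit equation is $x_n=\alpha_nu_{n-1}+\zeta_nT_1x_n$, which means
$$x_n=a_nu_{n-1}-V_n\nu,\qquad V_n=\frac{\zeta_n}{1-\zeta_n}\vartheta(\xi_n).$$
The numbers $\xi_n$ and $V_n$ have the same sign, and their sum is $a_n\rho_{n-1}h(s_{n-1})>0$. Hence both are positive, and
$$x_n=a_n\rho_{n-1}\big(g(s_{n-1})+b_n\nu\big),\qquad0<b_n<h(s_{n-1}).$$
Let $d_n$ and $c_n$ be given by Lemma 3.1 for $s=s_{n-1}$ and $b=b_n$. Since $P_C$ is positively homogeneous, the induction continues with
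$$s_n=s_{n-1}+d_n,\qquad\rho_n=a_nc_n\rho_{n-1}.$$

Because $a_nu_{n-1}\in C$, we have $\|x_n-u_n\|\le V_n$. Thus
$$R_n\le\vartheta(\xi_n)+V_n=\frac{\vartheta(\xi_n)}{1-\zeta_n}=\frac{V_n}{\zeta_n}.$$
Here $\xi_n\le b_n$ and $V_n\le h(s_{n-1})-b_n$. By (11), (14) and convexity of $\theta$,
$$R_n\le\theta\big(h(s_n)/\alpha\big),\qquad R_n\le\frac6{1-\beta}\,\frac{d_n\ell(s_n)}{h(s_n)}.\tag{15}$$

*Step 2: the residuals.* For $j\ge0$, put
$$J_j=\{n\ge1:\sigma(j)\le s_n<\sigma(j+1)\},\qquad L_j=\max_{[j,j+1]}L.$$
Each $J_j$ consists of consecutive integers. If it is nonempty, its first index has $d_n\le L_j$ by (11). The remaining $d_n$ sum to at most $\sigma(j+1)-\sigma(j)\le L_j$. Hence $\sum_{n\in J_j}d_n\le2L_j$.

On $J_j$ we also have $L(0)e^{-j-1}\le h(s_n)\le L(0)e^{-j}$. By (11) and (15),
$$R_n\le\theta(e^{-j-2})\quad(n\in J_j),\qquad\sum_{n\in J_j}R_n\le Ke^jL_j^2,\qquad\sum_{n\in J_j}(1-c_n)\le4L_j^2.\tag{16}$$
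The first bound gives $\varphi(R_n)\le\omega(e^{-j-2})R_n$ on $J_j$. The inequality $L'\ge-\frac34L$ gives $L_j\le e^{3/2}L(v)$ for $v\in[j+1,j+2]$. Therefore
$$\sum_n\varphi(R_n)\le K\sum_je^jL_j^2\,\omega(e^{-j-2})\le K\int_1^\infty L(v)^2e^v\omega(e^{-v})\,dv<\infty.$$
This proves (a). In the same way, $\sum(1-c_n)\le K\int_1^\infty L^2<\infty$.

*Step 3: failure of strong convergence.* Let $\sum\lambda_n<\infty$. By (14) and Step 2, the product $\rho_n=\prod_{k\le n}a_kc_k$ decreases to some $\rho>0$. By (a), $R_n\to0$.

If $s_n$ had a finite limit $s$, then $x_n$ would converge to $\rho\Gamma(s)$, and this point would be fixed by $T_1$. That is impossible because $h(s)>0$. So $s_n\to\infty$. Consequently $u_n\rightharpoonup0$ and $\|u_n\|\to\rho$. Since $x_n-u_n\to0$, this proves (b). □

Combining Sections 2 and 3 gives the following characterizations. In each, $H$ is infinite-dimensional, and an assertion about all problems includes all $x_0$, all $F$, and all parameters allowed by (2).

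**Corollary 3.1** *For gauges $\varphi$ and $\theta$, the following are equivalent.*

(i) *$\mathcal I(\varphi,\theta)<\infty$.*

(ii) *The scheme (1) with the rule (3) converges strongly for all $\theta$-regular problems.*

(iii) *For all $\theta$-regular problems, (1) converges strongly whenever $\sum\lambda_n<\infty$ and $\sum\varphi(R_n)<\infty$.*

*In particular, let $\theta(t)=t^{1/\gamma}$ with $0<\gamma\le1$, and let the gauge $\varphi$ equal $s^p\log^a(1/s)$ near $0$. Then these statements hold exactly when $p<1+\gamma$, or $p=1+\gamma$ and $a>1$.*

*Proof* Theorems 2.1 and 2.2 show that (i) implies (ii) and (iii). If (i) fails, Theorem 3.1 refutes both. In the special case, the substitution $t=s^\gamma$ gives $\mathcal I(\varphi,\theta)=\gamma\int_0^1s^\gamma\varphi(s)^{-1}ds$. □

**Corollary 3.2** *The scheme (1) with the rule (3) converges strongly for all problems, with no regularity assumed, if and only if $\inf_{s>0}\varphi(s)/s>0$.*

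*Proof* Sufficiency is Theorem 2.2(b). If the infimum is zero, choose $y_j\downarrow0$ with $\varphi(y_j)/y_j\le2^{-j}$ for $j\ge0$. Let $\theta$ be the gauge with slope $y_j$ on $(2^{-j-1},2^{-j})$ and slope $y_0$ on $(1,\infty)$. Then $\theta(2^{-j})\le y_j$, so $\omega\le2^{-j}$ on $(2^{-j-1},2^{-j})$. Thus $\mathcal I(\varphi,\theta)=\infty$, and Theorem 3.1 applies. □

**Corollary 3.3** *Let $\Phi=0$, let the $T_i$ be metric projections onto closed convex sets, and let $\sum\lambda_n<\infty$. If*
$$R_n=O\big(n^{-1/2}(\log n)^{-a}\big)$$
*for some $a>1$, then (1) converges strongly. For $a=1$ this fails, already for a cone and a hyperplane.*

*Proof* The problem is $\theta$-regular with $\theta(t)=t$. For $a>1$, take a gauge equal to $s^2\log^a(1/s)$ near $0$. Then $\varphi(R_n)=O(n^{-1}(\log n)^{-a})$, and Theorem 2.1 applies.

For $a=1$, take $\varphi(s)=s^2$ and
$$L(v)=\frac{\alpha}{80(1+v/2)}.$$
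This is a profile, and it satisfies (12) because $\omega(t)=t$. (Its height is doubly exponential, as in [10, Example 2.3].) The proof of Theorem 3.1 with this profile gives a trajectory that does not converge strongly.

Since $T_1=P_{\nu^\perp}$, we have
$$R_n\ge\xi_n=\alpha_n\rho_{n-1}h(s_{n-1})\ge\alpha\rho\,h(s_n).$$
By (16), $J_j$ therefore has at most $Ke^{2j}/(j+1)^2$ elements. Summing over the levels up to $j$ shows that $n\le Ke^{2j}/(j+1)^2$ for $n\in J_j$. Hence $\log n\le K(j+1)$. For $n\ge2$ in $J_j$, (16) now gives
$$R_n\le e^{-j}\le\frac K{\sqrt n\,(j+1)}\le\frac K{\sqrt n\,\log n}.\qquad\square$$
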